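\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\newtheorem{lem}[thm]{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\re}{Re}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}

\title{Convergence and decoherence rates of the full state\\
of a dissipative GKP qubit under quadrature noise}
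\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Lindblad equation with $2M$ modular dissipators that Sellem, Robin, Campagne-Ibarcq and Rouchon analyzed for the stabilization of Gottesman-Kitaev-Preskill (GKP) states, with or without quadrature noise. Their results bound the energy and describe periodic observables through a Witten Laplacian on a torus. We describe the density operator itself. For $M\ge2$, under the hypothesis of their energy bound, we prove that the equation is well posed and has a unique steady state, which attracts every finite-energy state exponentially fast. We then take the square and hexagonal qubits, with a small regularization parameter $\eps$ and a noise strength small compared with $\eps$. In this regime every finite-energy solution is the sum of the steady state, three slow modes and a remainder. The slow modes decay exactly at the rates given by the Witten Laplacian. The remainder decays in trace norm at an asymptotically optimal rate, with a prefactor polynomial in $1/\eps$. For the square qubit we also identify the spectral gap of the full Lindbladian on finite-energy operators, in an explicit range of parameters.
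\end{abstract}

\section*{Introduction}

A quantum computation can only be long if errors are removed faster than they appear. Bosonic codes aim to achieve this with little hardware, by storing a qubit in a single harmonic oscillator. In the GKP code~\cite{GKP} the qubit is carried by states that form a grid in phase space, and a small displacement is undone by pulling the state back to the grid. An engineered environment can perform this task continuously~\cite{RSG}.

In~\cite{CDC}, the authors obtained convergence rates for dissipators that vanish exactly on finite-energy grid states. A superconducting circuit realizing first-order approximations of these dissipators was proposed in~\cite{PRX}. This approximate dynamics is our subject.

In~\cite{SRCR}, the authors derived two kinds of results on it by formal computations. Their Theorem~1 bounds the energy. Their Theorems~3 and~5 show that, for the square and hexagonal qubits with quadrature noise, periodic observables obey a closed diffusion equation on a torus, which has three exponentially small nonzero rates. However, periodic observables only see the characteristic function of the state on a discrete lattice. These results therefore leave open whether the state converges, whether the steady state is unique, and whether the Lindbladian has other slow modes.

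In~\cite{RRS}, results of the same two kinds were derived for a variant with two dissipators. Lifetime estimates are also available for GKP qubits protected by a Hamiltonian and a bath~\cite{Nathan,Cheung}. We know of no earlier result on trace-norm convergence for the present dynamics. The closest rigorous results concern the cat code, for which convergence~\cite{ASR} and the spectrum near zero under photon loss~\cite{LR} have been analyzed.

We answer the three questions above.
\begin{itemize}
\item For $M\ge2$, in the range of the energy bound of~\cite{SRCR} and for any strength of quadrature noise, the steady state is unique and finite-energy states converge to it exponentially (Theorem~\ref{thm:conv}).
\item For both qubits, when $\eps$ is small and the noise is weak compared with $\eps$, the three slow modes of the torus are the only ones that a finite-energy state can excite. We bound the rest of the solution in trace norm, with the optimal rate (Theorem~\ref{thm:main}, our main result).
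\item For the square qubit, the finite-energy spectrum of the Lindbladian coincides with that of the torus diffusion in an explicit half-plane, over the whole range of the energy bound (Theorem~\ref{thm:square}).
\end{itemize}

The main new ingredient is an estimate showing that the dynamics forgets everything about the initial state except its periodic observables. Several tools come from elsewhere: linear stochastic Schr\"odinger equations~\cite{Mora} and their Lie-algebraic use for irreducibility~\cite{FM}, energy-weighted trace norms~\cite{ASR,GMR}, the passage from a Lyapunov bound to quasi-compactness, which is classical for Markov chains, and the method of intertwining~\cite{CJ,CM}.

Sec.~\ref{sec:eq} fixes the model and notation. Sec.~\ref{sec:stab} treats convergence to the steady state and Sec.~\ref{sec:rates} the decoherence rates. Sec.~\ref{sec:concl} discusses what remains open. The proofs are in the appendices.

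\section{Lindblad master equation}\label{sec:eq}

On $L^2(\R,\mathbb C)$, let $[q,p]=i$, $N=\frac12(q^2+p^2-1)$ and $\Lambda=N+1$. Fix an integer $M\ge2$ and parameters $\eta>0$, $\eps>0$, $\kappa\ge0$. Let $e_k=(\cos\frac{k\pi}M,\sin\frac{k\pi}M)$ and
\[
q_k=e_k\cdot(q,p),\qquad p_k=e_k\cdot(p,-q),\qquad S_k=e^{i\eta q_k},\qquad \cA=e^{-\eps\eta/2}.
\]
With $\cD[L](\rho)=L\rho L^\dagger-\frac12\{L^\dagger L,\rho\}$, the equation of~\cite{SRCR} with quadrature noise is
\begin{equation}\label{eq:lindblad}
\frac{d\rho}{dt}=\cL\rho=\sum_{k=0}^{2M-1}\cD[L_k](\rho)+\kappa\,\cD[q](\rho)+\kappa\,\cD[p](\rho),
\qquad L_k=\cA S_k(1-\eps p_k)-1 .
\end{equation}
The \emph{square case} is $M=2$, $\eta=2\sqrt\pi$. The \emph{hexagonal case} is $M=3$, $\eta=2\sqrt{2\pi/\sqrt3}$. Two constants will appear throughout:
\[
\omega=M\cA\eps\eta,\qquad \phi=(2-\eps\eta/2)\cA-1 .
\]
We have $\phi>0$ when $\eps\eta/2<0.4$.

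We write $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ for the operator, trace and Hilbert-Schmidt norms, and
\[
\|\xi\|_{(s)}=\|\Lambda^{s/2}\xi\Lambda^{s/2}\|_1,\qquad s\in\mathbb N .
\]
The Banach space $\cX$ of \emph{finite-energy operators} is defined by the norm $\|\cdot\|_{(1)}$. A \emph{Schwartz operator} is one for which all these norms are finite. A \emph{solution} of Eq.~\eqref{eq:lindblad} is a trace-norm continuous curve $\rho_t$ such that $\frac d{dt}\Tr(O\rho_t)=\Tr(\cL^*(O)\rho_t)$ for every Schwartz operator $O$, where $\cL^*$ is the Heisenberg generator.

\section{Stability analysis}\label{sec:stab}

Theorem~1 of~\cite{SRCR} states that the energy stays bounded when $\eps\eta/2<0.4$. The same hypothesis gives convergence of the state.

\begin{thm}\label{thm:conv}
Let $M\ge2$, $\eta>0$, $0<\eps\eta/2<0.4$ and $\kappa\ge0$. For each density operator $\rho_0$, Eq.~\eqref{eq:lindblad} has a unique solution $\rho_t=P_t\rho_0$, and $(P_t)$ is a semigroup of quantum channels. There is exactly one steady state $\rho_\infty$. It has finite energy, and $\|\rho_t-\rho_\infty\|_1\to0$ for every $\rho_0$. Moreover, there are $C,\nu>0$, depending on the parameters, such that every finite-energy $\rho_0$ satisfies
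\begin{equation}\label{eq:conv}
\|\rho_t-\rho_\infty\|_{(1)}\le Ce^{-\nu t}\big(1+\Tr(N\rho_0)\big),\qquad t\ge0 .
\end{equation}
\end{thm}

For small $\eps$, the energy bound extends to higher moments.

\begin{prop}\label{prop:mom}
Fix $M\ge2$, $\eta>0$, an integer $s\ge1$ and $\delta\in(0,1)$. There is $C$ such that, for $\eps$ small enough, $\kappa\le1$ and all $t\ge0$,
\[
\Tr(\Lambda^s\rho_t)\le e^{-2s(1-\delta)\omega t}\,\Tr(\Lambda^s\rho_0)+C\eps^{-s}.
\]
\end{prop}

Both statements are proved in Appendix~\ref{app:conv}. That proof gives no value for $\nu$. To obtain rates, we now specialize to the two qubits.

\section{Explicit decoherence rates}\label{sec:rates}

In the square and hexagonal cases, $[\frac\eta2q_0,\frac\eta2q_1]=i\pi$ and the stabilizers $S_k$ commute. For $\theta\in\R^2$ put $\theta_k=e_k\cdot\theta$, and let $\T$ be the torus on which $\theta_0$ and $\theta_1$ are taken modulo $2\pi$. A smooth function $h=\sum_{m\in\Z^2}\hat h_me^{i(m_0\theta_0+m_1\theta_1)}$ on $\T$ defines the \emph{periodic observable}
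\[
\Op(h)=\sum_{m\in\Z^2}\hat h_m\,e^{im_0\eta q_0/2}\,e^{im_1\eta q_1/2}.
\]
In these coordinates, Theorems~3 and~5 of~\cite{SRCR} take the common form
\begin{equation}\label{eq:periodic}
\cL^*\Op(h)=-\cA\eps\eta\,\Op(\cL_\sigma h),\qquad \cL_\sigma=-\sigma\Delta+\nabla V\cdot\nabla,
\end{equation}
where
\[
V(\theta)=\sum_{k=0}^{M-1}\sin^2\theta_k,\qquad \sigma=\frac{M\cA\eps\eta}8+\frac{\kappa\eta}{8\cA\eps}.
\]
The operator $\cL_\sigma$ is self-adjoint for the probability density $\mu\propto e^{-V/\sigma}$. Let $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ be its eigenvalues. It preserves the four sectors defined by the parities of $(m_0,m_1)$. We label the sectors (even, odd), (odd, odd) and (odd, even) by $X$, $Y$ and $Z$.

\begin{fact}\label{fact}
As $\sigma\to0$, we have $\lambda_4\to M$, and each of the sectors $X,Y,Z$ contains one of $\lambda_1,\lambda_2,\lambda_3$. These three eigenvalues satisfy
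\begin{align*}
\lambda_X=\lambda_Z=\lambda_Y/2&=\big(\tfrac4\pi+o(1)\big)e^{-1/\sigma}&&\text{(square case)},\\
\lambda_X,\ \lambda_Y,\ \lambda_Z&=\big(\tfrac{12\sqrt3}\pi+o(1)\big)e^{-2/\sigma}&&\text{(hexagonal case)}.
\end{align*}
\end{fact}

The first sentence is standard, and we check it in Appendix~\ref{app:main}. The two asymptotic formulas are Facts~4 and~6 of~\cite{SRCR}, which rest on~\cite{Michel}. Our proofs do not use them.

For $j\in\{X,Y,Z\}$, let $h_j$ be the corresponding real eigenfunction, normalized in $L^2(\mu)$. Set
\[
\gamma_j=\cA\eps\eta\,\lambda_j,\qquad \Phi_X=\Op(h_X),\qquad \Phi_Y=-i\Op(h_Y),\qquad \Phi_Z=\Op(h_Z).
\]
Since $e^{i\eta q_0/2}$ and $e^{i\eta q_1/2}$ anticommute, the $\Phi_j$ are Hermitian, anticommute pairwise, and satisfy $\Phi_j^2=\Op(h_j^2)$. They play the role of the generalized Pauli operators of~\cite{SRCR}. By Eq.~\eqref{eq:periodic}, $\Tr(\Phi_j\rho_t)=e^{-\gamma_jt}\Tr(\Phi_j\rho_0)$. Our main result says that these three numbers soon determine the whole state.

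\begin{thm}[Square and hexagonal cases]\label{thm:main}
For each $\delta\in(0,1)$ there are $\eps_0,C>0$ such that the following holds whenever $0<\eps\le\eps_0$ and $0\le\kappa\le\eps_0\eps$. There are Hermitian, traceless, trace-class operators $R_X,R_Y,R_Z$ with
\[
P_tR_j=e^{-\gamma_jt}R_j,\qquad \Tr(\Phi_iR_j)=\mathbf 1_{i=j},
\]
such that, for every finite-energy density operator $\rho_0$ and every $t\ge0$,
\begin{equation}\label{eq:main}
\Big\|\rho_t-\rho_\infty-\sum_{j}e^{-\gamma_jt}\Tr(\Phi_j\rho_0)\,R_j\Big\|_1
\le\eps^{-C}\sqrt{1+\Tr(N\rho_0)}\;e^{-(1-\delta)\omega t}.
\end{equation}
The rate is optimal: for some finite-energy $\rho_0$, the left-hand side is not $O(e^{-(1+\delta)\omega t})$ as $t\to\infty$.
\end{thm}

The proof is in Appendix~\ref{app:main}. Because the bound is in trace norm, it controls all bounded observables at once, periodic or not. After a time of order $\eps^{-1}\log\big((1+\Tr N\rho_0)/\eps\big)$, the state is close to a three-dimensional affine space, along which it moves at the exponentially small rates $\gamma_j$. This is metastability in the sense of~\cite{MGLG}. For slightly weaker noise, this affine space also has the metric of a qubit.

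\begin{cor}\label{cor}
In the setting of Theorem~\ref{thm:main}, let $\eps\to0$ with $\kappa\le\eps/\log(1/\eps)$. Let $\rho_0,\rho_0'$ have energy at most $E$, and let $v(t)\in\R^3$ have coordinates $e^{-\gamma_jt}\Tr\big(\Phi_j(\rho_0-\rho_0')\big)$. Then, uniformly in $\rho_0,\rho_0',E$ and $t\ge0$,
\[
(1-o(1))|v(t)|\le\|\rho_t-\rho'_t\|_1\le(1+o(1))|v(t)|+2\eps^{-C}\sqrt{1+E}\,e^{-(1-\delta)\omega t}.
\]
\end{cor}

Up to the transient term and a factor $1+o(1)$, no measurement of the oscillator therefore distinguishes two evolved states better than a periodic observable does. In this regime, the times $1/\gamma_j$ limit the memory whatever decoder is used at readout.

In the square case, an exact commutation relation replaces the requirement that $\eps$ and $\kappa$ be small by explicit conditions.

\begin{thm}[Square case]\label{thm:square}
Let $M=2$, $\eta=2\sqrt\pi$, $0<\eps\eta/2<0.4$ and $\kappa\ge0$. In the half-plane $\re z>-\omega\phi$, the spectrum of the generator of $(P_t)$ on $\cX$ consists exactly of the numbers $-\cA\eps\eta\lambda_n$ with $\lambda_n<2\phi$. They are semisimple eigenvalues, with the same multiplicities as for $\cL_\sigma$. In particular, if $\sigma<2\phi$, then Eq.~\eqref{eq:conv} holds with
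\[
\nu=\cA\eps\eta\,\lambda_1
\]
and with no larger rate.
\end{thm}

The proof is in Appendix~\ref{app:square}. At the value $\eps=0.1$ used for the simulations of~\cite{SRCR}, the condition $\sigma<2\phi$ holds for all $\kappa\le0.18$.

\section{Conclusion}\label{sec:concl}

In the regimes of Theorems~\ref{thm:main} and~\ref{thm:square}, the diffusion on the torus accounts for all the slow dynamics of finite-energy states. The rates computed in~\cite{SRCR} for periodic observables are thus the decoherence rates of the oscillator itself.

Our proofs use the special form of quadrature noise, and do not cover photon loss, dephasing or Kerr terms. We have not made the threshold $\eps_0$ explicit. An explicit range in which the gap can be identified in the hexagonal case also remains to be found.

\appendix

\section{Proof of Theorem~\ref{thm:conv} and Proposition~\ref{prop:mom}}\label{app:conv}

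From now on, sums over $k$ run over $0\le k<M$. As $M\ge2$, we have $\sum_ke_k\otimes e_k=\frac M2I$. We denote by $\Pi_R$ the projection on $\{\Lambda\le R\}$.

\subsection{A real form of the generator}

For $x\in\R^2$ put $x_k=e_k\cdot x$, and identify a function of $x_k$ with the same function of $q_k$. To a real vector field $u=f(x_k)e_k$ we associate the anti-Hermitian operator $T(u)=\frac i2\{f(q_k),p_k\}$. To a sum of such fields we associate the sum of the operators.

The generator is unchanged if we replace $L_k,L_{k+M}$ by $(L_k+L_{k+M})/\sqrt2$ and $(L_k-L_{k+M})/(i\sqrt2)$, and the noise operators by $i\sqrt\kappa\,p$ and $-i\sqrt\kappa\,q$. The $2M+2$ new operators have the form $B_j=g_j+T_j$ with $T_j=T(u_j)$. Put $\cA'=(1+\eps\eta/2)\cA=1-O(\eps^2)$. For each $k$, the two pairs $(g_j,u_j)$ are
\[
\sqrt2\,\big(\cA'\cos\eta x_k-1,\ -\cA\eps\sin(\eta x_k)e_k\big),\qquad
\sqrt2\,\big(\cA'\sin\eta x_k,\ \cA\eps\cos(\eta x_k)e_k\big).
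\]
For the noise, $g_j=0$ and the $u_j$ are $\sqrt\kappa$ times the two coordinate vectors. Expanding $\cD^*[g_j+T_j]$ and using $\frac12\{g_j,T_j\}=T(g_ju_j)$ gives
\begin{equation}\label{eq:real}
\cL^*O=\sum_j\Big(-\tfrac12[g_j,[g_j,O]]+\tfrac12[T_j,[T_j,O]]-\{g_j,[T_j,O]\}\Big)+[T(b),O],
\end{equation}
where $b=\sum_jg_ju_j=2\cA\eps\sum_k\sin(\eta x_k)e_k$.

\subsection{Moments}

Say that an operator has order $d$ if it is a finite sum of products of a trigonometric polynomial in some $\eta q_k$ and a polynomial of degree at most $d$ in $q,p$. Its quadratic form is then bounded by a multiple of $\Lambda^{d/2}$. For a given $k$, the commutator of operators of orders $d$ and $d'$ has order $d+d'-1$.

Take $O=\Lambda^s$ in Eq.~\eqref{eq:real}. The double commutators with $g_j$ and the noise terms have order $2s-2$. The other double commutators have order $2s$ and coefficients $O(\eps^2)$. Modulo order $2s-1$,
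\[
[T(fe_k),\Lambda^s]=-s\,f'(q_k)\,p_k^2\Lambda^{s-1}.
\]
The remaining terms of Eq.~\eqref{eq:real} therefore add up to
\[
-2s\cA\eps\eta\sum_k(2\cA'-\cos\eta q_k)\,p_k^2\Lambda^{s-1},
\]
plus terms of order $2s-1$ with coefficients $O(\eps)$. Again modulo order $2s-1$, the operator $(1-\cos\eta q_k)p_k^2\Lambda^{s-1}$ is a sum of terms $F^\dagger F$, and $\sum_kp_k^2\Lambda^{s-1}=M\Lambda^s$. Hence, on Schwartz functions and for $\eps\eta<0.8$,
\begin{equation}\label{eq:mom}
\cL^*(\Lambda^s)\le-2s\omega(2\cA'-1)\Lambda^s+C\big(\eps^2\Lambda^s+\eps\Lambda^{s-1/2}+(1+\kappa)\Lambda^{s-1}\big),
\end{equation}
with $C$ depending only on $s,M,\eta$. For small $\eps$ and $\kappa\le1$, Young's inequality gives
\begin{equation}\label{eq:mom2}
\cL^*(\Lambda^s)\le-2s(1-\delta)\omega\Lambda^s+C\eps^{1-s}.
\end{equation}
We also use the operator inequality of~\cite[Appendix~A]{SRCR}. Its algebraic proof is valid on Schwartz functions for $M\ge2$, and the noise only adds the constant $\kappa$. It reads, for $\eps\eta/2<0.4$ and every $r\in(0,1)$,
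\begin{equation}\label{eq:source}
\cL^*(\Lambda)\le-2r\omega\phi\,\Lambda+\text{const}.
\end{equation}

\subsection{Construction of the semigroup}\label{app:wp}

Let $G=-\frac12\sum_jB_j^\dagger B_j$. By Eq.~\eqref{eq:mom}, for every $s\in\mathbb N$ and every Schwartz function $\psi$,
\begin{equation}\label{eq:diss}
2\re\langle\psi,\Lambda^sG\psi\rangle+\sum_j\|\Lambda^{s/2}B_j\psi\|^2\le C_s\|\Lambda^{s/2}\psi\|^2 .
\end{equation}
The same holds with $B_j^\dagger$ in place of $B_j$ in the sum, with $G$ unchanged. Indeed, $B_j^\dagger=g_j+T(-u_j)$, so $\cD^*[B_j^\dagger](\Lambda^s)$ has order $2s$, and $[B_j^\dagger,B_j]$ has order $0$.

Consider the It\^o equation, with independent real Brownian motions $\mathsf W_j$,
\begin{equation}\label{eq:sse}
d\psi_t=G\psi_t\,dt+\sum_jB_j\psi_t\,d\mathsf W_j .
\end{equation}
Let $\psi^R_t$ solve its projection on the range of $\Pi_R$, starting from $\Pi_R\psi_0$. Since $\Pi_R$ commutes with $\Lambda$, It\^o's formula and Eq.~\eqref{eq:diss} give
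\[
\E\|\Lambda^{s/2}\psi_t^R\|^2\le e^{C_st}\|\Lambda^{s/2}\psi_0\|^2 .
\]
If $\psi_0$ is a Schwartz function, $\psi^R$ thus solves Eq.~\eqref{eq:sse} up to terms that are $O(R^{-1})$ in each of these mean-square norms, locally uniformly in $t$. Applying Eq.~\eqref{eq:diss} to $\psi^R-\psi^{R'}$ shows that $\psi^R$ converges in all of them to a solution $\psi_t$ of Eq.~\eqref{eq:sse}.

We have $\E\|\psi_t\|^2=\|\psi_0\|^2$, so the linear map $\psi_0\mapsto\psi_t$ extends to an isometry defined on all of $L^2(\R)$. Therefore
\[
P_t\big(|\psi_0\rangle\langle\psi_0'|\big)=\E\,|\psi_t\rangle\langle\psi_t'|
\]
defines a quantum channel. A Schwartz operator has rapidly decreasing matrix elements in the Fock basis. By It\^o's formula and the bounds above, $P_t$ maps it to a solution of Eq.~\eqref{eq:lindblad} that is $C^1$ in every norm $\|\cdot\|_{(s)}$. By density, $P_t\rho_0$ is a solution for every trace-class $\rho_0$.

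The same construction with $B_j^\dagger$ yields Schwartz solutions $O_t$ of $\dot O=\cL^*O$ for Schwartz data. For any solution $\rho$, the function $\tau\mapsto\Tr(O_{t-\tau}\rho_\tau)$ is constant. This proves uniqueness and the semigroup law, and shows that $O_t=P_t^*O_0$.

Operator inequalities can now be integrated, first for Schwartz states and then for all states by truncation and Fatou's lemma. Eq.~\eqref{eq:mom2} gives Proposition~\ref{prop:mom}. Eq.~\eqref{eq:source} gives
\begin{equation}\label{eq:energy}
\E\|\Lambda^{1/2}\psi_t\|^2\le e^{-2r\omega\phi t}\|\Lambda^{1/2}\psi_0\|^2+C_r\|\psi_0\|^2 .
\end{equation}

\subsection{Quasi-compactness}

By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:cs}
\big\|P_t\big(|\psi_0\rangle\langle\psi_0'|\big)\big\|_{(1)}^2\le\E\|\Lambda^{1/2}\psi_t\|^2\;\E\|\Lambda^{1/2}\psi'_t\|^2 .
\end{equation}
Every $\xi\in\cX$ is a sum of rank-one operators whose norms in $\cX$ add up to $\|\xi\|_{(1)}$. So $(P_t)$ is a bounded semigroup on $\cX$. It is strongly continuous because Schwartz operators are dense in $\cX$.

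Write $\xi-\Pi_R\xi\Pi_R=(1-\Pi_R)\xi+\Pi_R\xi(1-\Pi_R)$. Eqs.~\eqref{eq:energy} and~\eqref{eq:cs} give
\[
\|P_t(\xi-\Pi_R\xi\Pi_R)\|_{(1)}\le2(1+C_r)^{1/2}\big(e^{-2r\omega\phi t}+C_r/R\big)^{1/2}\|\xi\|_{(1)} .
\]
The map $\xi\mapsto P_t(\Pi_R\xi\Pi_R)$ has finite rank. Letting $R\to\infty$, and recalling that $r<1$ is arbitrary, we see that the essential growth bound of $(P_t)$ on $\cX$ is at most $-\omega\phi$.

By~\cite[Corollary~IV.2.11 and Theorem~V.3.1]{EN}, this has the following consequence. For $0\le\nu<\omega\phi$, the spectrum of the generator in $\{\re z\ge-\nu\}$ is a finite set of eigenvalues, the associated spectral projection $\cP_\nu$ has finite rank, and for some $\nu'>\nu$,
\begin{equation}\label{eq:qc}
\|P_t(1-\cP_\nu)\xi\|_{(1)}\le Ce^{-\nu't}\|\xi\|_{(1)} .
\end{equation}

\subsection{Uniqueness of the steady state}

\begin{lem}\label{lem:strict}
If $\xi$ is Hermitian and traceless, and $\|P_t\xi\|_1=\|\xi\|_1$ for all $t$, then $\xi=0$.
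\end{lem}

\begin{proof}
Otherwise, the positive and negative parts $\xi_\pm$ are both nonzero, and $P_t\xi_+$ and $P_t\xi_-$ have orthogonal supports. Take eigenvectors $\psi_0^\pm$ of $\xi_\pm$ with nonzero eigenvalues. Then $\psi_t^\pm$ lies almost surely in the support of $P_t\xi_\pm$. Hence $\E[\psi_t^+]$ is orthogonal to $\E[\mathsf Z\psi_t^-]$ for every square-integrable random variable $\mathsf Z$.

Fix indices $j_1,\dots,j_n$ and reals $c_1,\dots,c_n$. Let $t=n\tau$, and let $\mathsf Z$ be the stochastic exponential of $\sum_l\frac{c_l}\tau\int_{(l-1)\tau}^{l\tau}d\mathsf W_{j_l}$. For Schwartz data, $m_s=\E[\mathsf Z_s\psi_s]$ solves
\[
\dot m=(G+c_lB_{j_l}/\tau)\,m
\]
on the $l$-th time interval. Since $G\le0$ and $B_j+B_j^\dagger=2g_j$ is bounded, the map $\psi_0\mapsto m_{n\tau}$ is bounded uniformly in $\tau$. Each $B_j$ is a first-order differential operator in one quadrature, with periodic coefficients. It generates a group $e^{cB_j}$ of weighted composition operators, which preserves Schwartz functions. Comparing with the equation without $G$, Gr\"onwall's lemma gives
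\[
m_{n\tau}=e^{c_nB_{j_n}}\cdots e^{c_1B_{j_1}}\psi_0+O(\tau).
\]
The convergence as $\tau\to0$ extends to all $\psi_0$ by density. Thus $\psi_0^+$ is orthogonal to every vector $e^{c_nB_{j_n}}\cdots e^{c_1B_{j_1}}\psi_0^-$.

Let $B,B'$ be the two operators attached to an index $k$, in the order listed above. Then
\[
[B,B']=2\cA^2\eps^2\eta\,ip_k,\qquad[ip_k,B]=-\eta B',\qquad[ip_k,B']=\eta(B+\sqrt2).
\]
So $B+\sqrt2$, $B'$ and $ip_k$ span a three-dimensional Lie algebra, generated by the first two. The associated flows are complete, so they integrate to an action of the corresponding simply connected Lie group~\cite{Palais}. That group is generated by the first two one-parameter subgroups. Hence each $e^{icp_k}$ is a multiple of a finite product of operators $e^{c'B_j}$.

Using $k=0$ and $k=1$, we find that $\psi_0^+$ is orthogonal to all phase-space displacements of $\psi_0^-$. These span a dense subspace, which is a contradiction.
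\end{proof}

Take $\nu=0$ in Eq.~\eqref{eq:qc}. Since $(P_t)$ is bounded, the eigenvalues on the range of $\cP_0$ are imaginary and semisimple. Let $\xi$ be a traceless eigenvector for one of them. The Hermitian parts of $\xi$ and $i\xi$ have periodic orbits, so their trace norms, being nonincreasing, are constant. Lemma~\ref{lem:strict} gives $\xi=0$.

The trace is conserved, so $\cP_0\ne0$ and eigenvectors with a nonzero eigenvalue are traceless. It follows that $\cP_0\xi=\Tr(\xi)\rho_\infty$ for a fixed point $\rho_\infty\in\cX$. Eq.~\eqref{eq:qc} now gives Eq.~\eqref{eq:conv}, and $\rho_\infty$ is a density operator as a limit of density operators. Since $P_t$ contracts the trace norm, every state converges to $\rho_\infty$ by density. In particular there is no other steady state. \qed

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor}}\label{app:main}

We are now in the square or hexagonal case. In the latter, $S_2=S_0^{-1}S_1$. We write $f\lesssim g$ for $f\le\eps^{-C}g$, with $C$ depending only on $\delta$, and we decrease $\eps_0$ finitely many times as needed. Note that $c\eps\le\sigma\le C\eps_0$.

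For $z\in\R^2$, let $D(z)=e^{-iz\cdot(p,-q)}$ be the displacement operator and let $\chi_\xi(z)=\Tr(\xi D(z))$. The map $\xi\mapsto\chi_\xi$ is a topological isomorphism from Schwartz operators onto Schwartz functions, and $\|\chi_\xi\|_{L^2}^2=2\pi\|\xi\|_2^2$~\cite{KKW}. Define
\[
\varrho(z)^2=\sum_k(2-2\cos\eta z_k),\qquad\Gamma=\{z:\varrho(z)=0\},
\]
where $z_k=e_k\cdot z$. Then $\Gamma$ is a lattice, and $\varrho$ is comparable to the distance to $\Gamma$. Up to phases, the $D(z)$ with $z\in\Gamma$ are the operators appearing in the definition of $\Op$.

For a Schwartz operator $\xi$, define $\cE\xi\in C^\infty(\T)$ by $\int_\T h\,\cE\xi=\Tr(\Op(h)\xi)$. Up to fixed phases and a constant factor, its Fourier coefficients are the values of $\chi_\xi$ on $\Gamma$.

For completeness we recover Eq.~\eqref{eq:periodic}. With $\theta=\eta x/2$, we have
\[
S_k\Op(h)=\Op(h)S_k=\Op(e^{i\eta x_k}h),\qquad[T_j,\Op(h)]=\Op(u_j\cdot\nabla_xh).
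\]
So Eq.~\eqref{eq:real} acts on $h$ as $\frac12\sum_j(u_j\cdot\nabla_x)^2-b\cdot\nabla_x=-\cA\eps\eta\cL_\sigma$. Let $\cG$ be the transpose of $\cA\eps\eta\cL_\sigma$ for Lebesgue measure, and let $Q_t=e^{-t\cG}$. Then
\begin{equation}\label{eq:fp}
\cE\cL=-\cG\cE,\qquad\cE P_t=Q_t\cE .
\end{equation}

\subsection{Observables concentrate near the lattice}

\begin{lem}\label{lem:hs}
Fix an integer $s\ge4$. For $\eps$ small enough, every $\kappa\ge0$ and every Schwartz operator $O$,
\[
\|\varrho^s\chi_{P_t^*O}\|_{L^2}\le e^{-(s-3)\omega t}\,\|\varrho^s\chi_O\|_{L^2}.
\]
\end{lem}

\begin{proof}
Let $m(x,y)$ be a polynomial in the $e^{\pm i\eta x_k}$ and $e^{\pm i\eta y_k}$. We let it act on operators by replacing $e^{i\eta x_k}$ with left multiplication by $S_k$, and $e^{i\eta y_k}$ with right multiplication by $S_k$. These are commuting unitaries for the Hilbert-Schmidt product. By the spectral theorem, pointwise inequalities between such functions give inequalities between the corresponding maps. With $z=x-y$, the function $\varrho(z)^2$ acts as $O\mapsto\sum_k(2O-S_kOS_k^\dagger-S_k^\dagger OS_k)$, which multiplies $\chi_O$ by $\varrho^2$.

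The map $\cT_j=[T_j,\cdot\,]$ is antisymmetric on Schwartz operators, and
\[
[\cT_j,m]=U_jm,\qquad U_j=u_j(x)\cdot\nabla_x+u_j(y)\cdot\nabla_y .
\]
For real $m$ it follows that
\begin{align*}
2\re\langle mO,\cT_jO\rangle&=-\langle O,(U_jm)O\rangle,\\
\re\langle mO,\cT_j^2O\rangle&=\tfrac12\langle O,(U_j^2m)O\rangle-\langle\cT_jO,m\cT_jO\rangle .
\end{align*}
The first identity also holds for the field $b$. In this notation, Eq.~\eqref{eq:real} reads
\[
\cL^*=-\cA'^2\varrho^2+\tfrac12\sum_j\cT_j^2-\sum_j\big(g_j(x)+g_j(y)\big)\cT_j+[T(b),\cdot\,].
\]
Let $w=\varrho(z)^{2s}$ and $O_t=P_t^*O$. Since $\sum_ju_j\cdot\nabla g_j=2\cA'\omega$, we obtain $\frac d{dt}\langle O_t,wO_t\rangle\le\langle O_t,\Xi O_t\rangle$, where
\begin{align*}
\Xi&=-2\cA'^2\varrho^2w+\tfrac12\sum_jU_j^2w+4\cA'\omega w+F\cdot\nabla w,\\
F&=\sum_j\big(g_j(y)u_j(x)-g_j(x)u_j(y)\big)\\
&=2\cA\eps\sum_k\big(\sin\eta x_k-\sin\eta y_k-2\cA'\sin\eta z_k\big)e_k .
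\end{align*}

Put $n=\sum_k\sin(\eta z_k)e_k$, so that $\nabla\varrho^2=2\eta n$. Taylor expansion at $\Gamma$ gives $|n|^2=\frac M2\varrho^2+O(\varrho^4)$, uniformly in $z$. By the Cauchy-Schwarz inequality,
\[
\sum_k(\sin\eta x_k-\sin\eta y_k)\,e_k\cdot n\le\varrho\sqrt{M/2}\,|n|\le\tfrac M2\varrho^2+O(\varrho^4).
\]
Therefore
\[
F\cdot\nabla\varrho^2\le-2\omega(2\cA'-1)\varrho^2+C\eps\varrho^4 .
\]

The noise fields are constant, so $U_jw=0$ for them. For the other fields, $u_j(x)-u_j(y)=O(\eps\varrho)$ and $U_j\big(u_j(x)-u_j(y)\big)=O(\eps^2\varrho)$. Hence $|U_j\varrho^2|\le C\eps\varrho^2$ and $|U_j^2\varrho^2|\le C\eps^2\varrho^2$, which gives $|U_j^2w|\le Cs^2\eps^2w$. Altogether,
\[
\Xi\le\Big(-2s\omega(2\cA'-1)+4\cA'\omega+Cs^2\eps^2+(Cs\eps-2\cA'^2)\varrho^2\Big)w .
\]
As $\cA'=1-O(\eps^2)$ and $\omega$ is of order $\eps$, this is at most $-2(s-3)\omega w$ for small $\eps$. Gr\"onwall's lemma concludes.
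\end{proof}

\subsection{Only periodic observables are remembered}

Fix a smooth function $\beta:\R^2\to[0,1]$, equal to $1$ near $0$, and supported in a disc $D_0$ centered at $0$ whose translates by $\Gamma$ are disjoint.

\begin{lem}\label{lem:forget}
There is an integer $m$ such that every Schwartz operator $\xi$ with $\cE\xi=0$ satisfies
\[
\|P_t\xi\|_1\lesssim e^{-(1-\delta)\omega t}\,\|\xi\|_{(m)} .
\]
\end{lem}

\begin{proof}
For $0<r\le1$, define $\xi_r$ by $\chi_{\xi_r}(z)=\chi_\xi(z)\sum_{v\in\Gamma}\beta((z-v)/r)$. We claim that
\begin{equation}\label{eq:near}
\|\xi_r\|_1\le Cr\|\xi\|_{(m)} .
\end{equation}
Fix a Schwartz operator $O_0$ with $\chi_{O_0}=1$ on $D_0$. The operator $O_v=D(-v/2)O_0D(-v/2)$ has the same trace norm, and $\chi_{O_v}=1$ on $v+D_0$. Let $f$ be smooth and supported in $v+D_0$. Then
\[
f(z)=\int\hat f(y)\,e^{iy\cdot z}\chi_{O_v}(z)\,dy,
\]
and $e^{iy\cdot z}\chi_{O_v}(z)$ is the characteristic function of a unitary conjugate of $O_v$. So the operator with characteristic function $f$ has trace norm at most $C\|\hat f\|_{L^1}$.

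The norm $\|\hat f\|_{L^1}$ is invariant under translations and dilations of $f$, and is at most $C\|f\|_{H^2}$. Since $\chi_\xi(v)=0$, the term of $\xi_r$ indexed by $v$ therefore has trace norm at most
\[
C\|\beta(\cdot)\chi_\xi(v+r\,\cdot)\|_{H^2}\le Cr\|\chi_\xi\|_{C^2(v+D_0)}.
\]
The sum of these $C^2$ norms over $v$ is a continuous seminorm on Schwartz functions. This proves Eq.~\eqref{eq:near} for some fixed $m\ge1$.

On the support of $\chi_{\xi-\xi_r}$ we have $\varrho\ge cr$. By duality, Lemma~\ref{lem:hs} gives
\[
\|P_t(\xi-\xi_r)\|_2\le C_s\,r^{-s}e^{-(s-3)\omega t}\|\xi\|_2 .
\]
Proposition~\ref{prop:mom} and Eq.~\eqref{eq:cs} give $\|P_t\xi\|_{(1)}\le C\eps^{-1}\|\xi\|_{(1)}$. As $\Pi_R$ has rank at most $R$,
\begin{align*}
\|P_t\xi\|_1&\le\|P_t\xi-\Pi_R(P_t\xi)\Pi_R\|_1+\|\xi_r\|_1+\sqrt R\,\|P_t(\xi-\xi_r)\|_2\\
&\le C_s\Big(\eps^{-1}R^{-1/2}+r+\sqrt R\,r^{-s}e^{-(s-3)\omega t}\Big)\|\xi\|_{(m)} .
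\end{align*}
Choose $s\ge5/\delta$, $R=e^{2\omega t}$ and $r=e^{-(1-5/s)\omega t}$. The last term in the parentheses is then $e^{-\omega t}$, and the lemma follows.
\end{proof}

\subsection{The diffusion on the torus}

The potential $V$ has four minima on $\T$, each with Hessian $MI$. They are exchanged by the shifts of $\theta_0$ and $\theta_1$ by $\pi$. Solving $\sum_k\sin(2\theta_k)e_k=0$ gives the other critical points.
\begin{itemize}
\item In the square case, there are saddles with Hessian eigenvalues $(2,-2)$ and maxima with $(-2,-2)$.
\item In the hexagonal case, there are saddles where $(\cos2\theta_k)_k$ is a permutation of $(1,-1,-1)$, with eigenvalues $(1,-3)$. There are also maxima where all $\cos2\theta_k=-\frac12$, with eigenvalues $(-\frac32,-\frac32)$.
\end{itemize}
At each of these points the Hessian is thus a scalar $-\alpha$ on its negative subspace, whose dimension $d$ satisfies $\alpha d\ge M$. At each saddle, $V$ is even in the coordinate along that subspace, by reflection symmetry.

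The harmonic approximation~\cite[Chapter~11]{CFKS} states the following. As $\sigma\to0$, the ordered eigenvalues of $\cL_\sigma$ converge to the ordered list of the numbers $\sum_i|a_i|(n_i+\mathbf 1_{a_i<0})$, where $n_i\in\mathbb N$ and $(a_1,a_2)$ runs over the Hessian eigenvalues at all critical points. So exactly four eigenvalues tend to $0$, and $\lambda_4\to M$. Each sector contains a signed sum of cutoffs around the four minima, with Rayleigh quotient $O(e^{-c/\sigma})$. This gives the first sentence of Fact~\ref{fact}, together with $\lambda_X,\lambda_Y,\lambda_Z=O(e^{-c/\sigma})$.

A spectral estimate in $L^2(\mu)$ alone would leave an exponentially large prefactor in Eq.~\eqref{eq:main}. The next lemma avoids this loss. Until the end of the proof of Theorem~\ref{thm:main}, the index $j$ runs over $\{0,X,Y,Z\}$, with $h_0=1$, $\Phi_0=1$ and $\gamma_0=0$.

\begin{lem}\label{lem:torus}
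As $\sigma\to0$, $\|h_j\|_\infty\to1$. Moreover, fix $0<\ell<M$. There is $C$ such that, for $\sigma$ small enough, every smooth $h$ and every $\tau\ge0$,
\[
\Big\|e^{-\tau\cL_\sigma}h-\sum_je^{-\lambda_j\tau}\langle h_j,h\rangle_{L^2(\mu)}h_j\Big\|_\infty\le\sigma^{-C}e^{-\ell\tau}\|h\|_\infty .
\]
\end{lem}

\begin{proof}
\emph{Step 1: a supersolution.} Let $\Omega$ be the union of the closed discs of radius $2\sqrt\sigma$ around the minima. We construct a smooth function $W$ with
\begin{equation}\label{eq:W}
1\le W\le\sigma^{-C},\qquad\cL_\sigma W\ge\ell W\quad\text{outside }\Omega .
\end{equation}
Fix $\ell'\in(\ell,M)$. At a critical point $c$ that is not a minimum, we have $\ell'/\alpha<d$, so we may define
\[
w(y)=\int_{\R^d}|y-y'|^{-\ell'/\alpha}e^{-\alpha|y'|^2/2}\,dy' .
\]
This function is smooth and comparable to $(1+|y|)^{-\ell'/\alpha}$, and $|\nabla w|\le Cw/(1+|y|)$. Its Fourier transform is a multiple of $|\zeta|^{\ell'/\alpha-d}e^{-|\zeta|^2/(2\alpha)}$, from which $(\Delta+\alpha y\cdot\nabla)w=-\ell'w$.

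Let $y$ be the projection of $\theta-c$ on the negative subspace, and put $w_c=w(y/\sqrt\sigma)$. We have $-\nabla_yV=\alpha y+O(|\theta-c||y|)$, where at saddles we use the reflection symmetry. At a minimum $c$, put instead $w_c=1+|\theta-c|^2/\sigma$. In all cases, in a fixed neighborhood of $c$,
\[
|\log w_c|\le C\log(1/\sigma),\qquad|\nabla\log w_c|\le C\sigma^{-1/2},
\]
and, outside $\Omega$,
\[
\cL_\sigma w_c\ge(\ell'-C|\theta-c|)\,w_c .
\]

Take fixed cutoffs $\beta_c$ with values in $[0,1]$, equal to $1$ near $c$, with disjoint supports in these neighborhoods. Set $W=\sigma^{-KV}\prod_cw_c^{\beta_c}$. We use the identity $\cL_\sigma W/W=\cL_\sigma\log W-\sigma|\nabla\log W|^2$.

The terms $(\log w_c)\cL_\sigma\beta_c$ are supported away from the critical points. They are thus bounded by $C_1\log(1/\sigma)|\nabla V|^2$, with $C_1$ independent of $K$. For fixed $K$, the terms $K\log(1/\sigma)\sigma\Delta V$ and $\sigma\nabla\beta_c\cdot\nabla\log w_c$ are $o(1)$, and
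\[
\sigma|\nabla\log W|^2=\sum_c\sigma\beta_c^2|\nabla\log w_c|^2+o(1).
\]
Using $\beta_c^2\le\beta_c$, we get, outside $\Omega$,
\[
\frac{\cL_\sigma W}W\ge(K-C_1)\log(1/\sigma)|\nabla V|^2+\sum_c\beta_c\,(\ell'-C|\theta-c|)-o(1).
\]
Take $K=C_1+1$. In small fixed neighborhoods of the critical points, the sum exceeds $(\ell+\ell')/2$. Elsewhere, the first term tends uniformly to infinity. Dividing $W$ by its minimum gives Eq.~\eqref{eq:W}.

\emph{Step 2: the eigenfunctions.} Near a minimum $c$, use the variable $(\theta-c)/\sqrt\sigma$. In this variable, $-\cL_\sigma$ is the Laplacian plus a locally uniformly bounded drift, and $\mu$ converges locally uniformly to a Gaussian of mass $\frac14$. The interior $H^2$ estimate and the Sobolev embedding give
\begin{equation}\label{eq:ell}
\sup_\Omega|u|\le C\big(\|u\|_{L^2(\mu)}+\|\cL_\sigma u\|_{L^2(\mu)}\big).
\end{equation}
In the same variable, the gradient of $h_j$ and the function $\cL_\sigma h_j$ tend to $0$ in $L^2(\mu)$. By the Poincar\'e inequality and the interior estimate, $h_j$ differs from a constant by $o(1)$ on each fixed disc. Since $h_j^2$ is the same near the four minima and has mean $1$, we get $\sup_\Omega|h_j|\le1+o(1)$.

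For $j\ne0$, let $\vartheta=2\lambda_j/\ell\in(0,1)$. By concavity, $\cL_\sigma W^\vartheta\ge2\lambda_jW^\vartheta$ outside $\Omega$. A positive maximum of $\pm h_j/W^\vartheta$ outside $\Omega$ would thus give $\lambda_j\ge2\lambda_j$, which is false. Hence
\[
1\le\|h_j\|_\infty\le\sigma^{-C\vartheta}\sup_\Omega|h_j|\le1+o(1).
\]

\emph{Step 3: the remainder.} Let $u_\tau$ be the function to be estimated, with $h$ real and $\|h\|_\infty=1$. For $\tau\le1$ we have $|u_\tau|\le C$. For $\tau\ge1$, the spectral theorem, the inequality $\lambda_4>\ell$ and Eq.~\eqref{eq:ell} give $|u_\tau|\le Ce^{-\ell\tau}$ on $\Omega$. The parabolic maximum principle outside $\Omega$ then gives $|u_\tau|\le CWe^{-\ell\tau}$.
\end{proof}

We need this estimate in Sobolev norms. In the time $\tau=\cA\eps\eta t$, a solution $c=Q_tc_{\rm in}$ satisfies the usual energy inequality
\[
\tfrac d{d\tau}\|c\|_{H^n}^2\le-\sigma\|c\|_{H^{n+1}}^2+C_n\|c\|_{H^n}^2,\qquad n\in\Z .
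\]
The same holds for $e^{-\tau\cL_\sigma}$. For each fixed $n$, both semigroups are thus uniformly bounded on $H^n$ for $\tau\le1$. At $\tau=1$ they map $L^1\subset H^{-2}$ to $H^n$ with norm $\lesssim1$.

Put $c_j=h_j\mu$ for $j\ne Y$, and $c_Y=ih_Y\mu$, so that $Q_tc_j=e^{-\gamma_jt}c_j$. The smoothing estimate gives $\|c_j\|_{H^n}+\|h_j\|_{H^n}\lesssim1$. Let $\omega'=(1-\delta)\omega$. Combining the smoothing estimate with the transpose of Lemma~\ref{lem:torus} for $\ell=(1-\delta)M$, we obtain
\begin{equation}\label{eq:perp}
\|Q_tc^\perp\|_{H^n}\lesssim e^{-\omega't}\|\cE\xi\|_{H^n},\qquad\text{where}\quad c^\perp=\cE\xi-\sum_j\Tr(\Phi_j\xi)\,c_j .
\end{equation}

\subsection{Lifting the slow modes}

We define a right inverse $\cJ$ of $\cE$. A function $c\in C^\infty(\T)$ prescribes, through the equation $\cE\xi=c$, rapidly decreasing values $(a_v)_{v\in\Gamma}$ for $\chi_\xi$ on $\Gamma$. Let $\cJ c$ be the operator with characteristic function $\sum_va_v\beta(\cdot-v)$. Put $\cK=\cL\cJ+\cJ\cG$. By Eq.~\eqref{eq:fp}, $\cE\cK=0$.

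The maps $\cE$, $\cJ$ and $\cK$ are continuous between Schwartz operators and $C^\infty(\T)$, uniformly in our parameters. So there are fixed integers $n$ and $m'\ge m$ with
\[
\|\cJ c\|_{(m)}+\|\cK c\|_{(m)}\le C\|c\|_{H^n},\qquad\|\cE\xi\|_{H^n}\le C\|\xi\|_{(m')} .
\]
Differentiating $P_{t-s}\cJ Q_sc$ in $s$ gives
\begin{equation}\label{eq:duh}
P_t\cJ c=\cJ Q_tc+\int_0^tP_{t-s}\cK Q_sc\,ds,
\end{equation}
and Lemma~\ref{lem:forget} applies to the integrand. As $\gamma_j\le\omega'/2$, we can define
\[
R_j=\cJ c_j+\int_0^\infty e^{\gamma_js}P_s\cK c_j\,ds,\qquad\|R_j\|_1\lesssim1 .
\]
Eq.~\eqref{eq:duh} gives $\|P_t\cJ c_j-e^{-\gamma_jt}R_j\|_1\lesssim e^{-\omega't}$. Hence $R_j=\lim_{t\to\infty}e^{\gamma_jt}P_t\cJ c_j$. It follows that $P_tR_j=e^{-\gamma_jt}R_j$ and $\Tr(\Phi_iR_j)=\mathbf 1_{i=j}$. In particular, $R_X,R_Y,R_Z$ are traceless.

Let $\cR_t\xi=P_t\xi-\sum_je^{-\gamma_jt}\Tr(\Phi_j\xi)R_j$. For a Schwartz operator $\xi$, write
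\[
\xi=(\xi-\cJ\cE\xi)+\cJ c^\perp+\sum_j\Tr(\Phi_j\xi)\,\cJ c_j .
\]
We apply Lemma~\ref{lem:forget} to the first term, Eqs.~\eqref{eq:perp} and~\eqref{eq:duh} to the second, and the bound just obtained to the third. With $\omega''=(1-\delta)\omega'$, this yields
\begin{equation}\label{eq:smooth}
\|\cR_t\xi\|_1\lesssim(1+t)e^{-\omega't}\|\xi\|_{(m')}\lesssim e^{-\omega''t}\|\xi\|_{(m')} .
\end{equation}
Applying this to a Schwartz state shows that $R_0=\rho_\infty$. Applying it to the Hermitian part of $\cJ c_j$, which has the same coordinates $\Tr(\Phi_i\,\cdot)$ as $\cJ c_j$, shows that $R_j$ is Hermitian.

\subsection{Finite-energy initial states}

Let $\xi_0=\Pi_1\rho_0\Pi_1$ and, for $l\ge1$, let $\xi_l=\Pi_{4^l}\rho_0\Pi_{4^l}-\Pi_{4^{l-1}}\rho_0\Pi_{4^{l-1}}$. Since $\|\rho_0-\Pi_R\rho_0\Pi_R\|_1\le2\sqrt{\Tr(\Lambda\rho_0)/R}$, we have
\[
\rho_0=\sum_l\xi_l,\qquad\|\xi_l\|_1\le6\cdot2^{-l}\sqrt{\Tr(\Lambda\rho_0)} .
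\]
Put $t_l=l\log2/\omega''$. Proposition~\ref{prop:mom}, applied to the positive and negative parts of $\xi_l$, gives
\[
\|P_{t_l}\xi_l\|_{(m')}\le\big(e^{-2m'\omega't_l}4^{m'l}+C\eps^{-m'}\big)\|\xi_l\|_1\lesssim\|\xi_l\|_1 .
\]
For $t\ge t_l$ we use $\cR_t=\cR_{t-t_l}P_{t_l}$ and Eq.~\eqref{eq:smooth}. For $t<t_l$ we use $\|\cR_t\xi\|_1\lesssim\|\xi\|_1$. In both cases,
\[
\|\cR_t\xi_l\|_1\lesssim\min\big(1,2^le^{-\omega''t}\big)\|\xi_l\|_1\le\big(2^le^{-\omega''t}\big)^{1-\delta}\|\xi_l\|_1 .
\]
Summing over $l$ gives $\|\cR_t\rho_0\|_1\lesssim\sqrt{\Tr(\Lambda\rho_0)}\,e^{-(1-\delta)^3\omega t}$. Running the argument with $\delta/3$ in place of $\delta$ proves Eq.~\eqref{eq:main}.

For optimality, let $h$ be an eigenfunction for $\lambda_4$, and note that $\lambda_4<(1+\delta)M$ for small $\eps_0$. The bounded operator $\Op(h)$ is nonzero. It has zero trace against every $R_j$, because $\lambda_4\ne\lambda_j$. Hence
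\[
\Tr(\Op(h)\cR_t\rho_0)=e^{-\cA\eps\eta\lambda_4t}\Tr(\Op(h)\rho_0),
\]
and the last trace is nonzero for some finite-energy $\rho_0$. \qed

\subsection{Proof of Corollary~\ref{cor}}

Here $j$ runs over $\{X,Y,Z\}$. For $v\in\R^3$ put $\Phi_v=\sum_jv_j\Phi_j$. Then $\Phi_v^2=\sum_jv_j^2\Op(h_j^2)$ is a function of the commuting unitaries $S_0,S_1$. Lemma~\ref{lem:torus} thus gives $\|\Phi_v\|\le(1+o(1))|v|$. The lower bound follows from $|v(t)|^2=\Tr\big(\Phi_{v(t)}(\rho_t-\rho_t')\big)$.

By Eq.~\eqref{eq:main}, the upper bound reduces to $\|\sum_jv_jR_j\|_1\le(1+o(1))|v|$. Let $|v|=1$. Eq.~\eqref{eq:periodic} and Theorem~\ref{thm:conv} imply $\Tr(\Op(h)\rho_\infty)=\int h\mu$. Therefore
\[
\rho^\pm=\tfrac12(1\pm\Phi_v)\rho_\infty(1\pm\Phi_v)
\]
are density operators, and $\Tr\big(\Phi_j(\rho^+-\rho^-)\big)=\Tr\big(\{\Phi_j,\Phi_v\}\rho_\infty\big)=2v_j$. Their energies are $\lesssim1$. Indeed, $\Tr(\Lambda\rho_\infty)\le C/\eps$ by Proposition~\ref{prop:mom}, and $\|[q,\Phi_j]\|+\|[p,\Phi_j]\|\le C\|h_j\|_{H^3}\lesssim1$.

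Apply Eq.~\eqref{eq:main} to $\rho^\pm$ at time $t=C'\omega^{-1}\log(1/\eps)$, with $C'$ a large constant. Since $\|P_t(\rho^+-\rho^-)\|_1\le2$, we get by homogeneity
\[
\Big\|\sum_je^{-\gamma_jt}v_jR_j\Big\|_1\le(1+o(1))|v|\qquad\text{for all }v\in\R^3 .
\]
The hypothesis on $\kappa$ gives $\sigma\le C/\log(1/\eps)$, so $\gamma_jt=O\big(e^{-c/\sigma}\log(1/\eps)\big)\to0$. Replacing $v_j$ by $e^{\gamma_jt}v_j$ finishes the proof. \qed

\section{Proof of Theorem~\ref{thm:square}}\label{app:square}

\subsection{A commutation relation}

Let $U=e^{i\eta q/2}$, $\cU O=U^\dagger OU$, $\partial=\cU^{-1}-\cU$ and $a=\eps\eta/2$. Let $\tilde\cL$ be the Lindbladian obtained from $\cL$ by replacing $L_0$ and $L_2$ with $\cA e^{\pm i\eta q}(1-a\mp\eps p)-1$. We claim that
\begin{equation}\label{eq:inter}
\partial\cL^*=\big(\tilde\cL^*+\cA\eps\eta\{\cos\eta q,\cdot\,\}-4\cA^2\eps\eta\big)\,\partial .
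\end{equation}
As $\eta^2=4\pi$, $U$ commutes with $L_1$ and $L_3$. Their dissipators therefore commute with $\partial$, and so do the noise terms. With $J_\pm=\cA e^{\pm i\eta q}(1\mp\eps p)$, the remaining terms are
\[
\cD^*[L_0]+\cD^*[L_2]=\cD^*[J_+]+\cD^*[J_-]+[Y,\cdot\,],\qquad Y=-i\cA\eps\{\sin\eta q,p\}.
\]
The same decomposition holds for $\tilde\cL$, with the same $Y$ and with $1\mp\eps p$ replaced by $1-a\mp\eps p$ in $J_\pm$.

Put $\mathsf p=\frac12\{p,\cdot\,\}$ and $\mathsf d=[p,\cdot\,]$. Then
\[
\cD^*[J_\pm]=\cA^2\Big((1\mp\eps\mathsf p)^2(\cU^{\pm2}-1)-\tfrac{\eps^2}4\mathsf d^2(\cU^{\pm2}+1)\Big).
\]
The map $\mathsf d$ commutes with $\cU$, while $\cU\mathsf p=(\mathsf p+\eta/2)\cU$ and $\cU^{\pm2}-1=\mp\cU^{\pm1}\partial$. Hence
\[
\partial\,(1\mp\eps\mathsf p)^2(\cU^{\pm2}-1)=\Big((1-a\mp\eps\mathsf p)^2(\cU^{\pm2}-1)-4a(1\mp\eps\mathsf p)\Big)\partial .
\]
Summing over the two signs produces the modified dissipators and the constant $-8a\cA^2=-4\cA^2\eps\eta$. Finally, $\cU^{\mp1}Y=Y\pm i\cA\eps\eta\sin\eta q$, so
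\begin{align*}
\partial[Y,O]&=[Y,\partial O]+i\cA\eps\eta\,[\sin\eta q,\,UOU^\dagger+U^\dagger OU]\\
&=[Y,\partial O]+\cA\eps\eta\{\cos\eta q,\partial O\}.
\end{align*}
The second equality follows by expanding both sides in powers of $U$. This proves Eq.~\eqref{eq:inter}.

Passing from $\cL$ to $\tilde\cL$ only changes a coefficient in two of the functions $g_j$. Appendix~\ref{app:wp} therefore applies to $\tilde\cL$, and its Heisenberg semigroup contracts the operator norm. Duhamel's formula and Gr\"onwall's lemma turn Eq.~\eqref{eq:inter} into
\[
\|\partial P_t^*O\|\le e^{-(4\cA^2-2\cA)\eps\eta t}\,\|\partial O\|
\]
for Schwartz operators $O$. By duality,
\begin{equation}\label{eq:grad}
\|P_t\partial\xi\|_1\le2e^{-\omega(2\cA-1)t}\|\xi\|_1 .
\end{equation}
By rotation symmetry, the same holds with $U=e^{i\eta p/2}$.

\subsection{Identification of the spectrum}

Fix $0\le\nu<\omega\phi$, and note that $\phi<2\cA-1$. Let $\xi$ be a Schwartz operator. By Eqs.~\eqref{eq:qc} and~\eqref{eq:grad}, $P_t\cP_\nu\partial\xi$ decays in trace norm at a rate larger than $\nu$. This trajectory lies in a finite-dimensional space on which all eigenvalues have real part at least $-\nu$. Hence $\cP_\nu\partial\xi=0$, for both choices of $U$.

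Let $\Theta\in\cX^*$ belong to the range of $\cP_\nu^*$, and view it as a tempered distribution acting on $\chi_\xi$. Up to constants, the two maps $\partial$ multiply $\chi_\xi$ by $\sin(\eta z_k/2)$, $k=0,1$. These two functions therefore annihilate $\Theta$. Their common zero set is $\Gamma$, and their differentials are independent there. So $\Theta$ is a sum of Dirac masses on $\Gamma$ with polynomially bounded coefficients. Equivalently, $\Theta(\xi)=\langle h,\cE\xi\rangle$ for a unique distribution $h$ on $\T$. This $h$ determines $\Theta$, because Schwartz operators are dense in $\cX$.

Eq.~\eqref{eq:fp} holds for all $\eps$ and $\kappa$. It shows that these distributions $h$ form a finite-dimensional space on which the dual generator acts as $-\cA\eps\eta\cL_\sigma$. By ellipticity they are smooth. By self-adjointness, this space is spanned by eigenfunctions of $\cL_\sigma$ with $\cA\eps\eta\lambda_n\le\nu$.

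Conversely, each such eigenfunction $h$ gives a functional $\Tr(\Op(h)\,\cdot)$ that evolves as $e^{-\cA\eps\eta\lambda_nt}$. By Eq.~\eqref{eq:qc} it vanishes on the range of $1-\cP_\nu$, so it belongs to the range of $\cP_\nu^*$. As $\omega\phi=2\phi\,\cA\eps\eta$ and $\nu<\omega\phi$ is arbitrary, this proves the statement on the spectrum, including multiplicities and semisimplicity.

Finally, $\cos\theta_0$ has mean zero for $\mu$, so
\[
\lambda_1\le\sigma\,\frac{\int\sin^2\theta_0\;\mu}{\int\cos^2\theta_0\;\mu}\le\sigma .
\]
The last inequality holds because the weight $e^{-\sin^2\theta_0/\sigma}$ decreases with $\sin^2\theta_0$. If $\sigma<2\phi$, we may thus take $\nu=\cA\eps\eta\lambda_1$ in Eq.~\eqref{eq:qc}, which gives Eq.~\eqref{eq:conv} with this rate. The periodic observable associated with $\lambda_1$ decays exactly at this rate, so no larger one is possible. \qed

\end{document}
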